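# Adversarial Load Balancing with Cube-Root Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online load balancing, a problem introduced by Even-Dar, Kleinberg, Mannor, and Mansour (2009). In each of $T$ rounds, a job is split among $N$ machines before their costs are revealed. The largest accumulated load is then compared with that of the best fixed split. The strongest earlier bound known to us is $O(\sqrt{T\log N})$, under full information.

We treat machines as arms with budgets and, following Zhou and Tomlin (2018), weight each arm by its reward minus its cost. Replacing the exponential weight function by a capped tangent gives regret $O((T/N)^{1/3}+\log N)$. This holds even when jobs are indivisible and only the chosen machine's cost is observed. For $T\ge N$, we prove a lower bound of $\Omega((T/N)^{1/3})$, which holds even under full information.

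Both bounds extend to $K$ plays per round against strategies that use no arm more than half of the time, and no larger constant works for all $K$. For the $\ell_d$ norm of the loads with $1<d<\infty$, we obtain $O(\log T)$ regret under full information.

## 1 Introduction

In most online learning problems the player is charged the sum of its costs. A scheduler is usually judged by its busiest machine instead, and a sensor network may fail as soon as one battery is empty. Even-Dar et al. (2009) modeled such situations as a repeated game. The player distributes a unit job over $N$ machines, an adversary reveals the cost of each machine, and every machine accumulates its own load. The objective is the *makespan*, the largest load after $T$ rounds. Regret is measured against the best fixed distribution in hindsight.

Although the makespan is not a sum over rounds, sublinear regret is possible. All adversarial guarantees that we know of scale as $\sqrt T$, and none comes with a matching lower bound. This leaves two questions. What is the true rate? And does it deteriorate when each job must go to a single machine and the other costs stay hidden?

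We answer both by viewing the problem as a budget-constrained bandit. The makespan is the smallest budget which, if granted to every arm, pays for all the plays made. For bandits with a budget and multiple plays, Zhou and Tomlin (2018) proposed scoring each arm by reward minus cost, capping the resulting weights, and measuring progress by the amount spent instead of the number of rounds. Our algorithm `Tan.M` follows this design. The reward is a credit paid equally to all arms, and it is raised only when the arms could not otherwise supply the required plays. The score of an arm is its credit minus its load.

The new ingredient is the function that turns scores into weights. In the usual analysis of exponential weights, keeping the loads within about $R$ of the credit costs a factor $1+O(1/R)$ on everything spent. We show that a capped tangent costs only a factor $1+O(1/R^2)$. If the best makespan is $M$, the regret is then of order $R+M/R^2$, which is $M^{1/3}$ for the best $R$. A matching lower bound shows that the minimax regret is $\Theta((T/N)^{1/3})$ for $T\ge N\log^3N$, with either type of feedback.

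### Related Work

Even-Dar et al. (2009) proved that the benchmark is concave in the cumulative costs and deduced sublinear regret from approachability (Blackwell 1956). They also gave a two-machine rule that responds linearly to the load difference, and applied it recursively to obtain $O(\sqrt T\log N)$. Rakhlin, Sridharan, and Tewari (2011) improved this non-constructively to $O(\sqrt{T\log N})$. Liu, Hatano, and Takimoto (2021) and Kwon (2021) gave algorithms with that guarantee and also treated other norms. For i.i.d. costs, Even-Dar, Mannor, and Mansour (2010) obtained polylogarithmic regret. When an action may load several machines at once, sublinear regret is impossible in general and one studies competitive ratios (Azar et al. 2014; Kesselheim and Singla 2020). The same is true of general adversarial bandits with knapsacks (Immorlica et al. 2022).

The algorithm `Exp3.M.B` of Zhou and Tomlin (2018) builds on the capped weights of Uchiya, Nakamura, and Kudo (2010) and the dependent rounding of Gandhi et al. (2006). It addresses reward maximization under one shared budget. We adopt its design but use none of its regret bounds.

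Three further ingredients have precedents. Our tangent is the drift of a simple random walk conditioned to stay in an interval, a classical Doob transform. Response functions that are nearly flat at the origin were used by Kapralov and Panigrahy (2011) for prediction with almost no loss. Finally, we learn the benchmark by following the leader on quadratic losses (see Hazan, Agarwal, and Kale 2007), using cost estimates that are biased downward as in Kocák et al. (2014).

## 2 Main Results

Section 2.1 treats the makespan and Section 2.2 the $\ell_d$ norms. Table 1 compares the results with earlier bounds. The proofs are in Section 3, except for two elementary lemmas that are proved in the appendix. Logarithms are natural.

| Objective | Feedback | Upper Bound | Lower Bound | Authors |
|---|---|---|---|---|
| Makespan | full | $O(\sqrt T\log N)$ | | Even-Dar et al. (2009) |
| Makespan | full | $O(\sqrt{T\log N})$ | | Rakhlin et al. (2011); Liu et al. (2021); Kwon (2021) |
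| Makespan | full or bandit | $O((T/N)^{1/3}+\log N)$ | $\Omega((T/N)^{1/3})$ | This paper |
| Makespan, $K$ plays | full or bandit | $O((KT/N)^{1/3}+\log\frac NK)$ | $\Omega((KT/N)^{1/3})$ | This paper |
| $\ell_d$ norm | full | $O(\sqrt T)$ | | Even-Dar et al. (2009); Kwon (2021) |
| $\ell_d$ norm | full | $O(\log T)$ | | This paper |

*Table 1: Regret bounds for adversarial load balancing, for $KT\ge N$. The row with $K$ plays assumes $N\ge 4K$ and benchmark marginals at most $1/2$. In the last two rows, $N$ and $d\in(1,\infty)$ are fixed.*

### 2.1 Makespan Setting

There are $N\ge2$ arms, with costs $c_i(t)\in[0,1]$ fixed before the game. In round $t$ the player chooses $a(t)\in[0,1]^N$ with $\sum_i a_i(t)=K$. The load of arm $i$ is
$$X_i(t)=\sum_{s\le t}a_i(s)c_i(s).$$
In the *divisible* game, every such vector is allowed and all of $c(t)$ is revealed after the round. In the *bandit* game, $a(t)\in\{0,1\}^N$ and only the costs of the $K$ chosen arms are revealed.

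Let $L_i=\sum_{t\le T}c_i(t)$ and $\mathcal D_b=\{x\in[0,b]^N:\sum_ix_i=K\}$. The benchmark and the regret are
$$M=\min_{x\in\mathcal D_b}\max_i x_iL_i,\qquad \mathcal R=\mathbb E\Big[\max_iX_i(T)\Big]-M,$$
where the expectation is over the player's randomization. The uniform vector shows that $M\le KT/N$.

We call the parameters *standard* if
$$K=1,\ b=1,\qquad\text{or}\qquad 2\le K\le N/2,\ b=1/2.$$
The divisible game with $K=b=1$ is the problem of Even-Dar et al. (2009), with no restriction on the benchmark. Theorem 3 explains the restriction for $K\ge2$.

#### Upper Bounds on the Regret

For $R\ge2$, put $\theta=\pi/(2R)$ and define the capped tangent
$$v_R(z)=\begin{cases}\tan\theta\cdot\tan(\theta z),&|z|\le R-1,\\ \operatorname{sign}(z),&|z|>R-1.\end{cases}$$
Since $\tan(\theta(R-1))=\cot\theta$, this function is continuous. It is also odd and nondecreasing, with values in $[-1,1]$.

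We also use a quadratic version of the benchmark,
$$H(L)=\min_{x\in\mathcal D_b}\frac1K\sum_ix_i^2L_i. \tag{1}$$
The objective in (1) is an average of the numbers $x_iL_i$ with weights $x_i/K$, so $H(L)\le M$. For a positive vector $L$, let $\lambda$ be the smallest number with $\sum_i\min(b,\lambda/L_i)=K$, and set
$$x_i[L]=\min(b,\lambda/L_i). \tag{2}$$
Lemma 2 shows that $x[L]$ attains the minimum in (1).

---

**Algorithm 1: `Tan.M`**

**Initialize:** credit $m_0=0$, and $X_i(0)=0$, $\hat L_i(1)=1$ for all $i$.

For $t=1,2,\dots$:

1. Set $x(t)=x[\hat L(t)]$, $H_t=H(\hat L(t))$, $R_t=2+H_t^{1/3}$, and $\theta_t=\pi/(2R_t)$. Write $v=v_{R_t}$.
2. Let $m_t$ be the smallest $m\ge m_{t-1}$ with $\sum_ix_i(t)\,v(m-X_i(t-1))\ge0$.
3. Compute scores, weights, and marginals:
$$z_i(t)=m_t-X_i(t-1),\qquad w_i(t)=x_i(t)\big(1+v(z_i(t))\big),\qquad p_i(t)=\frac{Kw_i(t)}{\sum_jw_j(t)}.$$
4. In the divisible game, play $a(t)=p(t)$. In the bandit game, draw $K$ arms with marginals $p(t)$.
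5. Update the loads and set $\hat L(t+1)=\hat L(t)+\hat c(t)$, where
$$\hat c_i(t)=\cos^2\theta_t\,\big(1-v(z_i(t)-1)\big)\,\frac{a_i(t)c_i(t)}{x_i(t)}.$$

---

The sum in step 2 is continuous and nondecreasing in $m$, and it is nonnegative once $m$ exceeds all loads. Hence $m_t$ exists and $\sum_jw_j(t)\ge K$, so that
$$p_i(t)\le w_i(t)\le2x_i(t). \tag{3}$$
For standard parameters, $p(t)$ therefore lies in $[0,1]^N$: this is automatic for $K=1$ and follows from (3) for $b=1/2$. For any $p\in[0,1]^N$ with sum $K$, dependent rounding returns exactly $K$ arms and includes arm $i$ with probability $p_i$ (Gandhi et al. 2006). The algorithm reads only the loads it incurs, and it needs neither $T$ nor $M$.

**Theorem 1.** *For standard parameters, in either game, `Tan.M` satisfies*
$$\mathbb E\Big[\max_iX_i(T)\Big]\le H(L)+60\,(H(L)+1)^{1/3}+20\log\frac NK. \tag{4}$$
*Consequently,*
$$\mathcal R\le60\,(M+1)^{1/3}+20\log\frac NK\le60\Big(\frac{KT}N+1\Big)^{1/3}+20\log\frac NK.$$

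In the divisible game the algorithm is deterministic, so the bound also holds against an adaptive adversary. It then yields a guarantee on how long the arms' budgets last.

**Proposition 1.** *Consider the divisible game with standard parameters and costs in $[c_{\min},1]$, where $c_{\min}>0$. Give every arm a budget $B$, and suppose that some fixed $x\in\mathcal D_b$ respects all budgets for $T$ rounds. Then `Tan.M` respects them through every round*
$$t\le T-\frac{N}{Kc_{\min}}\Big(60(B+1)^{1/3}+20\log\frac NK\Big).$$

#### Lower Bounds on the Regret

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For standard parameters with $N\ge2K/b$, every $T$, and every algorithm in either game, some cost sequence gives*
$$\mathcal R\ge c\,\min\Big\{\frac{KT}N,\ \Big(\frac{KT}N\Big)^{1/3}\Big\}.$$

For $K=1$ this covers every $N\ge2$. Theorems 1 and 2 match up to a universal constant whenever $KT/N\ge\log^3(N/K)$. In that range, indivisible jobs and bandit feedback together cost only a constant factor.

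**Theorem 3.** *Fix $K\ge2$, $N\ge2K$, and $b\in(b_K,1]$, where $b_K=K-\sqrt{K(K-1)}$. In either game, every algorithm has worst-case regret $\Omega(T)$.*

The threshold $b_K=1/(1+\sqrt{1-1/K})$ decreases to $1/2$ as $K$ grows. Thus $1/2$ is the largest cap on the benchmark that permits sublinear regret for all $K$.

### 2.2 The $\ell_d$ Setting

Even-Dar et al. (2009) also measured the load vector in the $\ell_d$ norm. For $d=1$ this is prediction with expert advice, whose minimax regret is $\Theta(\sqrt T)$ for fixed $N$. The case $d=\infty$ is the makespan. Every norm in between is easier than both.

**Proposition 2.** *Fix $N$ and $d\in(1,\infty)$. In the divisible game with $K=1$, there is a deterministic algorithm with*
$$\|X(T)\|_d-\min_{x\in\mathcal D_1}\big\|(x_iL_i)_i\big\|_d=O(\log T).$$

## 3 Proofs

### Proof of Theorem 1

The proof rests on two lemmas. The first describes the capped tangent and the function
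$$\psi_R(y)=\int_0^y(1+v_R(s))\,ds.$$

**Lemma 1.** *Let $R\ge2$ and $\theta=\pi/(2R)$.*

*(a) For all real $z$, $\ (1+v_R(z))(1-v_R(z-1))\le1/\cos^2\theta\le1+4/R^2$.*

*(b) The function $\psi_R$ is convex, and $-R\le\psi_R(y)\le2R$ for all $y\le R$.*

*(c) For fixed $y$, the value $\psi_R(y)$ is nonincreasing in $R$.*

The second controls one update of the leader (2).

**Lemma 2.** *Let $L$ be a positive vector and $x=x[L]$. Then $x$ attains the minimum in (1). Let $e\ge0$ satisfy $x_ie_i\le2$ for all $i$, and put*
$$x'=x[L+e],\qquad\Delta=H(L+e)-H(L),\qquad P=\frac1K\sum_ix_i^2e_i.$$
*Then $0\le\Delta\le2$, and there is a $\delta\ge0$ such that*
$$P\le\Delta+2\delta,\qquad\frac1K\sum_i(x_i-x_i')^+\le\delta,\qquad\delta\le\frac{2\Delta}{H(L+e)}.$$

Step 5 of the algorithm gives $0\le x_i(t)\hat c_i(t)\le2$, so Lemma 2 applies in every round to $\hat L(t)$ and $e=\hat c(t)$. Denote the resulting quantities by $\Delta_t$, $P_t$, and $\delta_t$. The sequences $H_t$, $R_t$, and $m_t$ are nondecreasing, and $H_1=K/N$.

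We bound the makespan in terms of $H_T$ on every sample path, and take expectations only at the end.

**The loads never exceed the credit by much.** We claim that
$$X_i(t)\le m_t+R_t\qquad\text{for all }i\text{ and }t\ge1. \tag{5}$$
If $p_i(t)>0$, then $z_i(t)>-(R_t-1)$, and the load grows by at most one. If $p_i(t)=0$, the load does not change. Since $m_t+R_t$ is positive and nondecreasing, (5) follows by induction.

**The credit is controlled by $H_t$.** Consider the potential
$$\Phi_t=m_t+\frac1K\sum_ix_i(t)\,\psi_{R_t}\big(X_i(t-1)-m_t\big).$$
We have $m_1=0$ and $\Phi_1=0$. We pass from $\Phi_t$ to $\Phi_{t+1}$ by four changes, in the following order.

1. *The loads grow.* For $u\in[0,1]$, convexity of $\psi_R$ and oddness of $v_R$ give
$$\psi_R(-z+u)-\psi_R(-z)\le u\,\psi_R'(1-z)=u\,(1-v_R(z-1)).$$
With $z=z_i(t)$ and $u=a_i(t)c_i(t)$, the right side equals $x_i(t)\hat c_i(t)/\cos^2\theta_t$. The potential therefore increases by at most $P_t/\cos^2\theta_t$.

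2. *The vector $x(t)$ becomes $x(t+1)$.* Both vectors sum to $K$. By (5) and Lemma 1(b), the values of $\psi_{R_t}$ in the sum lie in an interval of length $3R_t$. By Lemma 2, the increase is at most $3R_t\delta_t$.

3. *The radius $R_t$ becomes $R_{t+1}$.* By Lemma 1(c), the potential does not increase.

4. *The credit rises from $m_t$ to $m_{t+1}$.* The derivative of the potential in $m$ is
$$1-\frac1K\sum_ix_i(t+1)\big(1+v_{R_{t+1}}(X_i(t)-m)\big)=\frac1K\sum_ix_i(t+1)\,v_{R_{t+1}}(m-X_i(t)).$$
By step 2 of the algorithm, this is negative for $m_t\le m<m_{t+1}$. Again the potential does not increase.

Using Lemma 1(a), Lemma 2, and $R_t\ge2$, we obtain
$$\begin{aligned}
\Phi_{t+1}-\Phi_t&\le\Big(1+\frac4{R_t^2}\Big)(\Delta_t+2\delta_t)+3R_t\delta_t\\
&\le\Delta_t+\frac{4\Delta_t}{R_t^2}+(4+3R_t)\,\delta_t\\
&\le\Delta_t\Big(1+\frac4{R_t^2}+\frac{20+6H_t^{1/3}}{H_{t+1}}\Big).
\end{aligned}$$
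For $u\in[H_t,H_{t+1}]$ we have $u^{1/3}\le(H_t+2)^{1/3}\le R_t$. Hence
$$\Phi_{t+1}-\Phi_t\le\int_{H_t}^{H_{t+1}}\Big(1+10u^{-2/3}+\frac{20}u\Big)\,du.$$
Summing over $t<T$ gives
$$\Phi_T\le H_T+30H_T^{1/3}+20\log\frac{NH_T}K.$$
By (5) and Lemma 1(b), $m_T\le\Phi_T+R_T$. Applying (5) once more,
$$\max_iX_i(T)\le\Phi_T+2R_T\le F(H_T),\qquad F(u)=u+32u^{1/3}+20\log\frac{Nu}K+4. \tag{6}$$

**The estimates are optimistic.** Conditionally on the past, $a_i(t)$ has mean $p_i(t)$. By (3) and Lemma 1(a),
$$\mathbb E[\hat c_i(t)\mid\text{past}]\le\cos^2\theta_t\,\big(1-v_{R_t}(z_i(t)-1)\big)\big(1+v_{R_t}(z_i(t))\big)\,c_i(t)\le c_i(t).$$
Let $x^*$ attain $H(L)$. This vector is not random, so
$$\mathbb E[H_T]\le\frac1K\sum_i(x_i^*)^2\,\mathbb E[\hat L_i(T)]\le\frac1K\sum_i(x_i^*)^2(L_i+1)\le H(L)+1.$$
The function $F$ is concave and increasing. By (6) and Jensen's inequality, the expected makespan is at most $F(H(L)+1)$. Finally, $\log u\le(3/e)u^{1/3}$ and $5+32+60/e<60$, which gives (4). ∎

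### Proof of Proposition 1

Let $L(t)$ be the cumulative cost vector after $t$ rounds. Every $x\in\mathcal D_b$ satisfies $\frac1K\sum_ix_i^2\ge K/N$. Therefore
$$B\ge H(L(T))\ge H(L(t))+(T-t)\,c_{\min}K/N.$$
For $t$ in the stated range, the right side of (4) at horizon $t$ is thus at most $B$. ∎

### Proof of Theorem 2

The player must tilt its allocation to keep two groups of arms balanced, and the adversary charges it for the square of the tilt. We show that imbalance of order $\rho$ cannot be maintained at total charge of order $\rho$ unless $\rho$ is as large as claimed.

**Reduction to a deterministic player.** Suppose an algorithm has regret at most $b\rho$ on every cost sequence of length $T$. The zero sequence shows that $\rho\ge0$. For a fixed cost sequence, $\mathbb E[a(t)]$ depends only on $c(1),\dots,c(t-1)$. Playing this expectation is a deterministic strategy in the divisible game. Its regret is no larger, because $\max_i\mathbb E[X_i(T)]\le\mathbb E[\max_iX_i(T)]$. We work with this strategy from now on. Since any prefix can be padded with zero costs, its regret is at most $b\rho$ after every round of every cost sequence.

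**The costs.** Let $k=K/b$, an integer with $N\ge2k$, and let
$$\mu=\frac{k}{3(N-k)}\le\frac13.$$
In round $t$, the first $k$ arms share a cost $\xi_t\in\{0,1\}$, and the other arms cost $1/3$. Write $\sum_{i\le k}a_i(t)=K(\frac12+\varepsilon_t)$, where $|\varepsilon_t|\le\frac12$. The average loads in the two groups are $bU_t$ and $bV_t$, with
$$U_t=\sum_{s\le t}\big(\tfrac12+\varepsilon_s\big)\xi_s,\qquad V_t=\sum_{s\le t}\big(\tfrac12-\varepsilon_s\big)\mu.$$

Let $S_t=\sum_{s\le t}\xi_s$. Consider the fixed vector that gives a fraction $\mu t/(S_t+\mu t)$ of the plays to the first group and is uniform within each group. It belongs to $\mathcal D_b$, because both groups have at least $k$ arms. Its makespan is
$$\frac{bS_t\,\mu t}{S_t+\mu t}\le\frac b4(S_t+\mu t).$$
Put $D_t=U_t-V_t$. The player's makespan is at least $b\max(U_t,V_t)=\frac b2(U_t+V_t+|D_t|)$. The regret guarantee therefore implies, for every binary sequence and every $t\le T$,
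$$\sum_{s\le t}\varepsilon_s(\xi_s-\mu)+|D_t|\le2\rho. \tag{7}$$

Now draw $\xi_t$, given the past, from the Bernoulli distribution with mean $q_t=\mu(1+\varepsilon_t)$. Note that $\mu/2\le q_t\le3\mu/2\le1/2$.

**Both the tilt and the imbalance are small.** The sum in (7) equals $A_t+W_t$, where
$$A_t=\mu\sum_{s\le t}\varepsilon_s^2,\qquad W_t=\sum_{s\le t}\varepsilon_s(\xi_s-q_s).$$
The process $W_t$ is a martingale with mean zero. Taking expectations in (7) gives $\mathbb E[A_T]\le2\rho$, and hence $\mathbb E[W_t^2]\le\frac32\mathbb E[A_T]\le3\rho$. Inequality (7) also gives $|D_t|\le2\rho-W_t$. Thus
$$\mathbb E[A_T]\le2\rho,\qquad\mathbb E[D_t^2]\le\sigma^2:=4\rho^2+3\rho\quad\text{for all }t\le T. \tag{8}$$

**The noise must be offset.** Given the past, the increment $D_t-D_{t-1}$ has mean $\mu(\frac52\varepsilon_t+\varepsilon_t^2)$, which is at most $3\mu|\varepsilon_t|$ in absolute value. Its conditional variance is
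$$\big(\tfrac12+\varepsilon_t\big)^2q_t(1-q_t)\ge\frac\mu4\big(\tfrac12+\varepsilon_t\big)^2\ge\frac\mu{32}-\frac{\mu\varepsilon_t^2}4.$$
Consequently,
$$\mathbb E[D_t^2]-\mathbb E[D_{t-1}^2]\ge\frac\mu{32}-\frac\mu4\,\mathbb E[\varepsilon_t^2]-6\mu\,\mathbb E\big[|D_{t-1}|\,|\varepsilon_t|\big].$$
Let $n=\mu T$. Summing over $t$ and using (8), Cauchy–Schwarz, and the AM–GM inequality, we get
$$\sigma^2\ge\frac n{32}-\frac\rho2-6\sqrt{2n\sigma^2\rho}\ge\frac n{64}-\frac\rho2-1152\,\sigma^2\rho.$$
Substituting the value of $\sigma^2$ yields
$$n\le64\,(4608\rho^3+3460\rho^2+3.5\rho)\le81^3\max(\rho,\rho^3).$$
Since $n\ge KT/(3N)$ and $b\ge1/2$, the theorem follows. ∎

### Proof of Theorem 3

Fix $\beta\in(b_K,b)$ and put $y=(K-\beta)/(N-1)$, so that $y<\frac12<\beta$. Let $n=\lfloor T/2\rfloor$ and $n'=\lfloor(b/\beta-1)n\rfloor\le n$.

We use two cost sequences. Both begin with $n$ rounds of costs $(y/\beta,1,\dots,1)$. The first continues with zeros. The second continues with $n'$ rounds of costs $(0,1,\dots,1)$, and then with zeros. Suppose the regret is at most $\rho$ on both.

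On the first sequence, the vector $(\beta,y,\dots,y)\in\mathcal D_b$ has makespan $ny$. The expected load of arm 1 is therefore at most $ny+\rho$, which means that
$$\mathbb E\Big[\sum_{t\le n}a_1(t)\Big]\le n\beta+\frac{\rho\beta}y.$$
The same bound holds on the second sequence, which has the same first $n$ rounds. In each of its next $n'$ rounds, arms $2,\dots,N$ receive at least $K-1$ plays. Their expected average load is thus at least
$$\frac{n(K-\beta)-\rho\beta/y+n'(K-1)}{N-1}=ny+n'y\,\frac{K-1}{K-\beta}-\frac{\rho\beta}{K-\beta}. \tag{9}$$

To bound the benchmark on the second sequence, let $\kappa=K(n+n')/(Kn+\beta n')$ and set
$$x_1=\kappa\beta,\qquad x_i=\frac{\kappa yn}{n+n'}\quad(i\ge2).$$
These entries sum to $K$. They are at most $b$, because $\kappa\le1+n'/n\le b/\beta$. Under $x$, every arm has load
$$\kappa ny\le ny+n'y\,\frac{K-\beta}K.$$
Comparing this with (9) gives
$$\rho\ge n'y\,\frac{K(K-1)-(K-\beta)^2}{K^2}.$$
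The numerator is positive because $\beta>b_K$, and $n'=\Omega(T)$. ∎

### Proof of Proposition 2

Let $q=d/(d-1)$. By Hölder's inequality, for positive $L$,
$$h(L):=\min_{x\in\mathcal D_1}\big\|(x_iL_i)_i\big\|_d=\Big(\sum_iL_i^{-q}\Big)^{-1/q}.$$
The first expression shows that adding a vector in $[0,1]^N$ to $L$ raises $h$ by at most one.

At the start of a round, let $Y$ be the load vector plus $\mathbf 1$, and let $\hat L$ be the cumulative cost vector plus $\mathbf 1$. Put $U=\|Y\|_d$ and $h=h(\hat L)$, and define
$$g_i=\partial_ih(\hat L)=\Big(\frac h{\hat L_i}\Big)^{q+1},\qquad\omega_i=\Big(\frac{Y_i+1}{\|Y+\mathbf 1\|_d}\Big)^{d-1}.$$
The algorithm plays $a_i$ proportional to $g_i/\omega_i$. Since $\sum_ig_i^{q/(q+1)}=1$ and $\sum_i\omega_i^q=1$, Hölder's inequality gives
$$1=\sum_i\Big(\frac{g_i}{\omega_i}\Big)^{\frac q{q+1}}\omega_i^{\frac q{q+1}}\le\Big(\sum_i\frac{g_i}{\omega_i}\Big)^{\frac q{q+1}}.$$
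Hence $\omega_ia_i\le g_i$.

Let primes denote values after the round, whose costs are $c$. Convexity of the norm and $Y\le Y'\le Y+\mathbf 1$ imply
$$U'-U\le\sum_i\Big(\frac{Y_i'}{U'}\Big)^{d-1}a_ic_i\le\Big(1+\frac NU\Big)^{d-1}\sum_ig_ic_i.$$
On the segment from $\hat L$ to $\hat L+c$, the derivative $\partial_ih$ is at least $(h/(\hat L_i+1))^{q+1}$. Since $\hat L_i\ge h$, it follows that
$$\sum_ig_ic_i\le\Big(1+\frac1h\Big)^{q+1}(h'-h).$$
We have $(1+N/U)^{-(d-1)}\ge1-(d-1)N/U$ and $h\ge1/N$. So, for a constant $C$ depending only on $N$ and $d$,
$$(U'-U)-(h'-h)\le C\Big(\frac{U'-U}U+\frac{h'-h}h\Big).$$
Both $U$ and $h$ are nondecreasing, start in $[1/N,N]$, and grow by at most one per round. The right side therefore sums to $O(\log T)$. At the end of the game, $\|X(T)\|_d\le U$, and $h$ exceeds the benchmark by at most one. ∎

## 4 Discussion and Conclusion

For $T\ge N\log^3N$, the minimax regret of adversarial makespan minimization is $\Theta((T/N)^{1/3})$, under both full and bandit feedback. The algorithm scores arms by credit minus cost and releases credit only as needed. The improvement over $\sqrt T$ comes from Lemma 1(a), by which an increase in an arm's weight is offset, up to a factor $1+O(1/R^2)$, by a decrease in the potential's charge for loading it.

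Several questions remain. We do not know the optimal additive dependence on $N$, which matters only for $1\le KT/N\le\log^3(N/K)$. The bandit guarantee holds in expectation for costs fixed in advance, and we make no claim about high-probability bounds or adaptive adversaries in that game. For a fixed $K\ge2$, our results leave open the caps $b\in(1/2,b_K]$. Finally, we have not shown that the logarithm in Proposition 2 is necessary.

## Appendix: Proofs of the Lemmas

### Proof of Lemma 1

(a) If $z\le-(R-1)$, the first factor vanishes. If $z\ge R$, the second factor vanishes. Otherwise, $\theta z$ and $\theta(z-1)$ both lie in $(-\pi/2,\pi/2)$, and capping can only lower each factor:
$$0\le1+v_R(z)\le1+\tan\theta\tan(\theta z)=\frac{\cos(\theta(z-1))}{\cos\theta\,\cos(\theta z)},$$
$$0\le1-v_R(z-1)\le1-\tan\theta\tan(\theta(z-1))=\frac{\cos(\theta z)}{\cos\theta\,\cos(\theta(z-1))}.$$
The product of the right sides is $1/\cos^2\theta=1+\tan^2\theta$. Convexity of the tangent on $[0,\pi/4]$ gives $\tan\theta\le4\theta/\pi=2/R$.

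(b) The derivative $1+v_R$ is nondecreasing, so $\psi_R$ is convex. The derivative vanishes below $-(R-1)$, lies in $[0,1]$ on the negative axis, and lies in $[1,2]$ on the positive axis. Since $\psi_R(0)=0$, the bounds follow.

(c) Since $v_R$ is odd, $\psi_R(y)=y+\int_0^{|y|}v_R(s)\,ds$. It suffices to show that $v_{R'}(s)\le v_R(s)$ for $R'\ge R$ and $s\ge0$. If $s\ge R-1$, then $v_R(s)=1$. If $s<R-1$, both values are given by the tangent formula, which is nondecreasing in $\theta$. ∎

### Proof of Lemma 2

Let $\lambda$ be as in (2), and define
$$\tilde L_i=\frac\lambda{x_i},\qquad r_i=\frac{x_ie_i}\lambda,\qquad\delta=\frac1K\sum_i\frac{x_ir_i}{1+r_i}\in[0,1].$$
We have $\tilde L_i\ge L_i$, with equality unless $x_i=b$. Every $y\in\mathcal D_b$ therefore satisfies $y_i^2(\tilde L_i-L_i)\le x_i^2(\tilde L_i-L_i)$. Combining this with $Au^2\ge2\lambda u-\lambda^2/A$ for $A>0$, we get
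$$\begin{aligned}
\sum_iy_i^2(L_i+e_i)-\sum_ix_i^2L_i&\ge\sum_iy_i^2(\tilde L_i+e_i)-\sum_ix_i^2\tilde L_i\\
&\ge2\lambda K-\sum_i\frac{\lambda x_i}{1+r_i}-\lambda K=\lambda K\delta.
\end{aligned}$$
The case $e=0$ shows that $x$ attains $H(L)$. In general, minimizing over $y$ gives $\Delta\ge\lambda\delta\ge0$. Using $x$ as a candidate for $H(L+e)$ gives $\Delta\le P\le2$.

For the first inequality, use $\lambda r_i=x_ie_i\le2$:
$$P=\frac\lambda K\sum_ix_ir_i=\lambda\delta+\frac1K\sum_i\frac{x_ir_i}{1+r_i}\,\lambda r_i\le\Delta+2\delta.$$

For the second, the level $\lambda'$ associated with $L+e$ is at least $\lambda$. Hence
$$x_i'\ge\min\Big(b,\frac\lambda{\tilde L_i+e_i}\Big)=\frac{x_i}{1+r_i},$$
and so $\frac1K\sum_i(x_i-x_i')^+\le\delta$.

For the third, $x_iL_i\le\lambda$ implies $H(L)\le\lambda$, so $\Delta\ge\delta H(L)$. Therefore
$$\frac\Delta{H(L)+\Delta}\ge\frac\delta{1+\delta}\ge\frac\delta2.\qquad∎$$
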